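# Where Do Insiders Hide? Stealth Trading against a Strategic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-period Kyle-type market with a binary asset value and civil penalties, in which the detection of insider trading is decided in equilibrium. An insider, trading in the direction of his information, mixes up to $m$ orders into a Poisson crowd of liquidity orders. The market maker sees every order anonymously, and a regulator spreads $k$ inspections over order sizes. Under a tail condition on sizes, and for a crowd large relative to $k$, we determine the insider's profit and volume up to constant factors in every equilibrium. For power-law sizes this gives the stealth index explicitly. When $m$ and $k$ grow proportionally, the rescaled sizes converge, and penalties exceed disgorgement, all equilibria have the same limiting trades and prices. The limit has two size thresholds. The insider avoids sizes below the first, and an order's impact on the log-odds of the price rises linearly up to the second and is flat beyond it. For power-law sizes, price discovery per share therefore peaks at a medium size, as the stealth trading hypothesis asserts.

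## 1 Introduction

The aim of this paper is to derive stealth trading from the interaction of an insider, a market maker and a regulator. We ask how much an insider can hide in a given crowd, at which order sizes he hides it, and which orders then move the price.

In Kyle (1985), an insider is restrained only by price impact. DeMarzo, Fishman, and Hagerty (1998) studied optimal enforcement, and Carré, Collin-Dufresne, and Gabriel (2022) and Kacperczyk and Pagnotta (2024) added legal penalties to Kyle's model. Ma, Xia, and Zhang (2025), our starting point, observed that the *number* $N$ of liquidity traders matters, because investigations proceed case by case. They measured camouflage by a stealth index $\gamma$, the insider's trade being of order $N^\gamma$, and proved that $\gamma=\min\{\beta,1/2\}$ under civil penalties. The exponent $\beta$, however, is an input: the hazard of prosecution for a trade $z$ is assumed to be $\lambda(N^{-\beta}z)$. It remains an input in the continuous-time model of Qiao and Xia (2026).

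Both papers are motivated by the stealth trading hypothesis of Barclay and Warner (1993), according to which medium-size trades account for a disproportionate part of price changes; see also Chakravarty (2001). In both, the market maker sees only the net order flow, so the hypothesis cannot be stated within the model. This leaves a question: *if the regulator decides where to look and the market maker sees individual orders, what is the stealth index, and does the hypothesis hold?*

Order size has been studied without a regulator by Easley and O'Hara (1987) and Back and Baruch (2007). Ozsoylev and Takayama (2010) found a cutoff size below which informed traders abstain, which is the counterpart of our lower threshold. Çetin, Lin, and Livieri (2026) showed that heavy-tailed aggregate liquidity demand flattens price impact. Outside finance, Soltani *et al.* (2020) proved a square-root law for hiding packets in a Poisson stream, and Blocki *et al.* (2013) studied the allocation of audits. Our insider must hide from a statistical observer and an auditor at once, while choosing the sizes of his orders.

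The main contributions, all for a binary value and civil penalties, are the following.

- Determine the insider's profit and volume up to constants in every equilibrium, uniformly over size distributions satisfying a tail condition, once $N/k$ exceeds a constant (Theorem 3.1).
- Compute the stealth index for power-law sizes from the tail exponent, the inspection budget and the number of accounts (Corollary 3.1).
- Prove that all equilibria, mixed ones included, share one limit when $m$ and $k$ grow proportionally, the rescaled sizes converge, and penalties exceed disgorgement (Theorem 4.1). For power-law sizes, this limit satisfies the stealth trading hypothesis (Section 5).

The proofs, given in Appendices A–C, borrow several ideas. The decomposition of sizes in Appendix A comes from interpolation theory (Holmstedt (1970)). The removal of randomization is in the spirit of Neyman (1997) and uses the transport proof of the Prékopa–Leindler inequality. We also use the monotonicity argument of Lasry and Lions (2007) and the idea of a least favorable alternative (Huber and Strassen (1973)).

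## 2 A Kyle model with a strategic regulator

The asset value $V$ equals $v\in\{0,1\}$ with probability $p_v>0$. We call buying *side* 1 and selling *side* 0. Order sizes lie in a finite set $S\subset(0,\infty)$, the support of a probability $F$. We write $F(f)$, $\xi(f)$, and so on for integrals.

The orders of the **liquidity traders** on side $v$ form a Poisson point measure $\Pi_v$ on $S$ with intensity $NF$. The variables $\Pi_0,\Pi_1,V$ are independent.

The **insider** knows $V$ and controls $m\ge1$ accounts. He submits, on side $V$ only, a point measure $\xi$ on $S$ with at most $m$ points. Its volume is $z(\xi)=\int x\,\xi(dx)$.

The **market maker** sees the *tape* $Y=(Y_0,Y_1)$, where $Y_v=\Pi_v+\mathbf 1_{\{V=v\}}\xi$, and fills all orders at a price $P(Y)\in[0,1]$.

### 2.1 Inspections and penalties

The **regulator** chooses hazard rates $\lambda_v:S\to[0,\infty)$ subject to the budget
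$$NF(\lambda_v)\le k .$$
Once $V=v$ is announced, each order of size $x$ on side $v$ receives an independent Poisson number of inspections with mean $\lambda_v(x)$. Thus $k$ bounds the expected number of inspections of innocent traders.

The insider is prosecuted if one of his orders is inspected, which has probability $1-e^{-\xi(\lambda_v)}$. He then pays $\chi\ge1$ times his profit, the civil penalty of Ma, Xia, and Zhang (2025). Given $V=v$, his expected net profit is
$$J_v(\xi)=z(\xi)\,\Phi_v(\xi)\,G(\xi(\lambda_v)),$$
where
$$\Phi_v(\xi)=\mathbb E\big[|v-P(Y)|\,\big|\,V=v,\xi\big],\qquad G(\ell)=\chi e^{-\ell}-(\chi-1).$$

### 2.2 Equilibrium definition

The insider may randomize. Let $\mu_v$ be the law of $\xi$ given $V=v$, and let $\mathbb P_v,\mathbb E_v$ denote conditioning on $V=v$.

**Definition 2.1.** An *equilibrium* is a collection $(\mu_0,\mu_1,\lambda_0,\lambda_1,P)$ such that, for both $v$:

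(i) $\mu_v$ is carried by maximizers of $J_v$. We write $U_v=\max J_v$.

(ii) $\lambda_v$ maximizes the expected penalty within the budget; that is, it minimizes $H_v(\lambda)=\mathbb E_v[z(\xi)\Phi_v(\xi)e^{-\xi(\lambda)}]$.

(iii) $P(Y)=\mathbb E[V|Y]$ almost surely.

## 3 The scale of insider trading

**Assumption 3.1.** For some $D\ge1$ and all $x\in S$, $\int_{(x,\infty)}y\,F(dy)\le Dx\,F((x,\infty))$.

Let $q(n)=\inf\{x\ge0:NF((x,\infty))\le n\}$. This is the typical size of the $n$-th largest liquidity order, and it vanishes for $n\ge N$. With $n_1=k\min\{k,m\}$ and $n_2=m\max\{k,m\}$, define
$$K=\frac1k\int_0^{n_1}q(n)\,dn+\Big(\int_{n_1}^{n_2}q(n)^2\,dn\Big)^{1/2}.\tag{3.1}$$

**Theorem 3.1.** *An equilibrium always exists. Under Assumption 3.1 there is a constant $C$, depending only on $(p_1,\chi,D)$, such that if $1\le k\le N/C$, then every equilibrium has the following properties for both $v$.*

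*(i) $K/C\le U_v\le CK$.*

*(ii) $z(\xi)\ge K/C$ almost surely, and $\mathbb P_v\{z(\xi)>tK\}\le C/t$ for all $t>0$.*

*(iii) $\mathbb E_v[\xi(\{x\})]\le CNF(\{x\})/k$ for all $x\in S$, and $\delta:=\mathbb E[(V-P(Y))^2]\ge1/C$.*

By assertion (iii), at no size does the insider supply, on average, more than a fraction $C/k$ of the orders. The formula for $K$ now yields the stealth index.

**Corollary 3.1.** *Let $X$ be a random positive integer with $\mathbb P\{X>x\}\sim c_0x^{-\theta}$, where $c_0>0$ and $\theta>1$. Let $F$ be the law of $\min\{X,N\}$, and let $k=N^\kappa$ and $m=\lceil N^\nu\rceil$, with $0\le\kappa<1$ and $\nu\ge0$. Along any sequence of equilibria with $N\to\infty$, we have $\log U_v/\log N\to\gamma$ and $\log z(\xi)/\log N\to\gamma$ in probability, where*
$$\gamma=\begin{cases}\min\Big\{\dfrac12,\ 1-\kappa,\ \nu+\dfrac{1-\nu-\max\{\kappa,\nu\}}{\theta}\Big\},&\theta\ge2,\\[3mm]
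\min\Big\{1-\kappa,\ \min\{\kappa,\nu\}+\dfrac{1-\kappa-\min\{\kappa,\nu\}}{\theta}\Big\},&1<\theta<2.\end{cases}$$

With a single account, as in Ma, Xia, and Zhang (2025), $\gamma=(1-\kappa)/\theta$. This lies strictly between $0$ and $1/2$ whenever $X$ has finite variance.

## 4 Limiting equilibrium and stealth trading

We now consider a sequence of markets indexed by $N\to\infty$, in which $F$, $m$ and $k$ may vary.

**Assumption 4.1.** The following three conditions hold.

(i) The parameters $p_1$ and $\chi>1$ are fixed, and Assumption 3.1 holds with a fixed $D$.

(ii) $k\to\infty$ and $m/k\to M\in(0,\infty)$.

(iii) For some size units $\omega_N>0$, the functions $Q_N(s)=q(k^2s)/\omega_N$ converge in $L^1(0,T)$, for every $T$, to a nonzero nonincreasing function $Q$ with $Q(\infty)=0$. Either $\int_0^\infty Q=\infty$, or $N/k^2$ is bounded.

**Example 4.1.** For the power laws of Corollary 3.1, with $k\to\infty$ and $k^2/N\to0$, condition (iii) holds with $\omega_N=(c_0N/k^2)^{1/\theta}$ and $Q(s)=s^{-1/\theta}$. It also holds for any fixed $F$, with $\omega_N=1$, if $N/k^2$ has a positive finite limit.

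We call $s$ the *rank* of an order. In the limit, a strategy is a density $g$, meaning that the insider places $kg(s)\,ds$ orders at rank $s$. Let
$$\mathcal H=\Big\{g\in L^\infty(0,\infty):\ g\ge0,\ \int g\le M\Big\},$$
and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,\infty)$. For $\sigma\ge0$ and a standard normal $W$, put
$$\Psi_v(y)=\mathbb E\Big[\Big(1+\frac{p_v}{p_{1-v}}e^{\sigma W+\sigma^2/2+y}\Big)^{-1}\Big],\qquad \rho_v(\sigma)=-\frac{\Psi_v'(0)}{\Psi_v(0)}>0.$$
Here $\Psi_v(0)$ will be the insider's margin per share, and $\rho_v$ the rate at which he erodes it.

**Definition 4.1.** A *limiting equilibrium* is a pair $(h_0,h_1)\in\mathcal H^2$ such that, with $\sigma^2=\|h_0\|^2+\|h_1\|^2$ and $\rho_v=\rho_v(\sigma)$, each $h_v$ maximizes
$$\langle Q,g\rangle\,G(\|g\|_\infty)\,e^{-\rho_v\|g\|^2/2}\quad\text{over }g\in\mathcal H.\tag{4.1}$$
We then write $z_v=\langle Q,h_v\rangle$, $\ell_v=\|h_v\|_\infty$ and $c_v=\chi e^{-\ell_v}/G(\ell_v)$.

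Each friction enters through its own norm. Accounts limit the $L^1$ norm, the market maker prices the $L^2$ norm, and the regulator prices the $L^\infty$ norm.

**Theorem 4.1.** *Let Assumption 4.1 hold, and take any sequence of equilibria. Then we have the following four assertions.*

*(i) There is exactly one limiting equilibrium. It is given by $h_v=\varphi_v(Q)$, where*
$$\varphi_v(x)=\frac{(\min\{x,w_v\}-u_v)^+}{\rho_vz_v},\qquad 0\le u_v<w_v<\infty,\qquad \int_0^\infty(Q-w_v)^+=c_vz_v>0.\tag{4.2}$$
*Moreover, $\int h_v=M$ if $u_v>0$, and $u_v>0$ if $\int Q=\infty$.*

*(ii) $U_v/(k\omega_N)\to z_vG(\ell_v)\Psi_v(0)$. In $\mathbb P_v$-probability,*
$$\frac{z(\xi)}{k\omega_N}\to z_v,\qquad \xi(\lambda_v)\to\ell_v,\qquad \frac1k\,\xi\big(f(\cdot/\omega_N)\big)\to\langle f(Q),h_v\rangle,$$
*for every bounded continuous $f$ vanishing near $0$.*

*(iii) The price satisfies*
$$\log\frac{P(Y)}{1-P(Y)}=\log\frac{p_1}{p_0}+T_1-T_0+o_{\mathbb P}(1),$$
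*where $T_v=k^{-1}(Y_v-NF)\big(\varphi_v(\cdot/\omega_N)\big)-\|h_v\|^2/2$.*

*(iv) If $u_v<Q<w_v$ on a set of positive measure, then*
$$\frac Nk\,F(|\lambda_v-\lambda_v^*|)\to0,\qquad\text{where }\ \lambda_v^*(x)=\frac{(x/\omega_N-w_v)^+}{k\,c_vz_v}.$$

The thresholds divide scaled sizes into three classes:

- **Small orders**, below $u_v$, are not worth an account and do not move the price.
- **Medium orders**, between $u_v$ and $w_v$, move the price increasingly with size and receive a vanishing share of the inspections.
- **Large orders**, above $w_v$, all move the price equally. In the setting of assertion (iv), each further share instead adds a fixed amount of hazard.

## 5 Empirical perspectives

By Theorem 4.1 (iii), the log-odds of the price are asymptotically additive over orders, so they can be attributed to size classes. Let $E$ be a compact interval of positive scaled sizes whose endpoints $Q$ attains only on a null set. The part of $T_v$ due to $E$ is obtained by replacing $\varphi_v$ with $\varphi_v\mathbf 1_E$. Given $V=v$, its limiting law has mean $\frac12\int_{\{Q\in E\}}\varphi_v(Q)^2$. The volume of the class is asymptotically proportional to $\int_{\{Q\in E\}}Q$.

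Price discovery per share at size $x$ is therefore proportional to $\varphi_v(x)^2/x$. By (4.2), this function vanishes on $(0,u_v]$, increases strictly on $[u_v,w_v]$, and decreases strictly to zero afterwards. For the power laws of Example 4.1, $u_v>0$ and all three classes are populated. This is the pattern documented by Barclay and Warner (1993) and Chakravarty (2001).

Stealth also need not make prices uninformative. Take $\theta>2$ and $0<\kappa=\nu<1/2$ in Corollary 3.1. Then $\gamma<1/2$, so the insider is negligible in the net order flow, and a market maker who sees only that flow learns nothing in the limit. Ours does learn, since $\sigma>0$.

Finally, the proof gives the identity
$$\frac{u_vM}{z_v}+\rho_v\|h_v\|^2+c_v\ell_v=1.\tag{5.1}$$
Hence $c_v\ell_v<1$. Under treble damages ($\chi=3$), the limiting prosecution probability $1-e^{-\ell_v}$ is thus below 18%, whatever $Q$, $M$ and $p_1$ may be.

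## 6 Further discussions: Other information structures

Two parts of Theorem 3.1 hold more generally, under the same hypotheses on $F$, $N$ and $k$.

First, let $m\le k$. Then the bounds $\max_vU_v\ge K/C$ and $U_v\le2K$ in Steps 1 and 2 of Appendix A hold for every price function. So the ex ante profit is also of order $K$ when the market maker sees only the net order flow.

Second, suppose that the regulator may read the whole anonymous tape before opening at most $k$ orders. One of the two insider types can still secure $K/C$, because Step 1 uses the inspection rule only through the prosecution probabilities of two deviations. In the first, given the tape, the insider's order is equally likely to be any order of size at least $\bar x$. In the second, each order is his with probability at most $\varepsilon/k$. The bounds $k/\bar n$ and $\varepsilon$ used there follow.

## 7 Conclusions

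With a strategic regulator, the stealth index becomes a consequence of the size distribution, the inspection budget and the number of accounts. Under Assumption 4.1, the same primitives determine the limiting sizes of informed orders and their price impact. We have not treated criminal penalties, dynamic trading, or orders placed against the insider's information, and Theorem 4.1 gives no rate of convergence.

## Appendix A. Proofs of Theorem 3.1 and Corollary 3.1

**Existence.** A game with finitely many players has a Nash equilibrium if the strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces and each payoff is continuous and concave in the player's own strategy (Glicksberg (1952)). Let four players choose $\mu_0,\mu_1,\lambda_0,\lambda_1$, with payoffs $\mu_v(J_v)$ and $-H_v$. Let a fifth choose $P$ to minimize $\mathbb E[(V-P(Y))^2]$. There are countably many tapes, so the price functions form a compact metrizable set in the product topology. The payoffs are continuous by dominated convergence. Any Nash equilibrium satisfies Definition 2.1.

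Now fix an equilibrium. We have $NF(f)=\int_0^Nf(q(n))\,dn$, and Assumption 3.1 gives
$$\int_0^nq\le Dnq(n),\qquad 0<n<N.\tag{A.1}$$
Below, $C$ may change from line to line.

**Step 1.** We show that if $\Phi_v(0)\ge\varepsilon_0>0$, then $U_v\ge K/C$ whenever $N\ge Ck$, where $C$ also depends on $\varepsilon_0$.

Let $\pi(\xi)\le\xi(\lambda_v)$ be the prosecution probability, so that $J_v\ge z(\Phi_v-\chi\pi)$. Suppose that a random $\xi$ is feasible and has volume at least $z_*$ on an event $E$. Then
$$\mathbb E[(\Phi_v-\chi\pi)\mathbf 1_E]\ge\varepsilon_0/2\quad\Longrightarrow\quad U_v\ge\varepsilon_0z_*/2.\tag{A.2}$$

Take a large constant $C_1<N/k$. Put $\bar x=q(C_1k)$ and $\bar n=NF([\bar x,\infty))\ge C_1k$. Let the insider submit one order, drawn from $F$ conditioned on $[\bar x,\infty)$. Then $\mathbb E\pi\le k/\bar n$. Relative to the tape without an insider, the tape has density $\Pi_v([\bar x,\infty))/\bar n$, so the total variation distance is at most $\bar n^{-1/2}$. For $C_1$ large, (A.2) gives $U_v\ge\varepsilon_0\bar x/2$. We may therefore assume $\bar x\le\eta K$, for a small constant $\eta$ to be chosen.

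There is a function $h$ on $(0,N)$ with
$$0\le h\le1/k,\qquad\int h\le m,\qquad\int h^2\le1,\qquad\int qh\ge K/4 .$$
If the first term of (3.1) is at least $K/2$, take $h=k^{-1}\mathbf 1_{(0,n_1)}$. Otherwise $m>k$, and $h=q\mathbf 1_{(n_1,n_2)}/K$ works, by $K\ge kq(k^2)$ and the Cauchy–Schwarz inequality. By (A.1), for small $\eta$,
$$\int\min\{q,\bar x\}h\ge K/4-DC_1\bar x\ge K/8.$$

Let $\xi$ be the image under $q$ of a Poisson process with intensity $\varepsilon h$, where $\varepsilon\le1$. The law of the tape moves in total variation by at most $\frac12(e^{\varepsilon^2}-1)^{1/2}\le\varepsilon$. Also $\mathbb E\pi\le\varepsilon$, and $\xi$ has more than $m$ points with probability at most $\varepsilon$.

The sum of the sizes truncated at $\bar x$ has mean at least $\varepsilon K/8$, and variance at most $\bar x$ times its mean. So $z(\xi)<\varepsilon K/16$ has probability at most $32\eta/\varepsilon$. Choose $\varepsilon$ small and then $\eta$ small. Then (A.2) applies with $z_*=\varepsilon K/16$, which proves the claim.

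Since $\Phi_0(0)+\Phi_1(0)=1$, we obtain $\max_vU_v\ge K/C$.

**Step 2.** We prove the upper bound. Let $u=q(n_2)$ and $w=q(n_1)$. Write $x=f_0+f_1+f_2$, with
$$f_0=\min\{x,u\},\qquad f_1=(x-w)^+,\qquad f_2=(\min\{x,w\}-u)^+.$$
Then
$$mu\le K,\qquad NF(f_1)\le kK,\qquad NF(f_2^2)\le K^2.$$
The middle bound is immediate. If $m\le k$, then $f_2=0$ and $mq(km)\le K$. If $m>k$, both $m^2u^2$ and $NF(f_2^2)$ are at most $k^2w^2+\int_{n_1}^{n_2}q^2\le K^2$.

The hazard rate $\lambda'=f_1/(2K)$ uses at most half of the budget. Since $G(\ell)\le e^{-\ell}$ and $ye^{-y/(2K)}\le K$,
$$U_v\le H_v(\lambda_v)\le H_v(\lambda')\le2K\,\mathbb E_v[\Phi_v]+\mathbb E_v[\xi(f_2)\Phi_v].$$
Rational pricing gives $p_v\mathbb E_v[\Phi_v]=\delta\le1/4$. It also makes $V-P$ orthogonal to $Y_1(f_2)-Y_0(f_2)$, so
$$\sum_vp_v\mathbb E_v[\xi(f_2)\Phi_v]=-\mathbb E\big[(V-P)(\Pi_1(f_2)-\Pi_0(f_2))\big]\le K\sqrt{2\delta}.$$
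Hence
$$\sum_vp_vU_v\le\sum_vp_vH_v(\lambda')\le4K\sqrt\delta.\tag{A.3}$$

**Step 3.** Step 1 and (A.3) give $\delta\ge1/C$. Let $A_v$ be $p_v$ times the density of the law of $\Pi_v+\xi$, with $\xi\sim\mu_v$, relative to that of $\Pi_v$. By Bayes' rule,
$$P=\frac{A_1(Y_1)}{A_0(Y_0)+A_1(Y_1)}\tag{A.4}$$
wherever the denominator is positive.

Adding $n$ to a Poisson variable of mean $\Lambda$ produces the relative density
$$i\mapsto i(i-1)\cdots(i-n+1)/\Lambda^n,\tag{A.5}$$
which is nondecreasing. So $A_v$ is nondecreasing in every count, and $\Phi_v(\xi)\le\Phi_v(0)$ on the support of $\mu_v$. Therefore $\Phi_v(0)\ge\delta$ for both $v$. A second use of Step 1 completes assertion (i).

**Step 4.** Let $\eta_v\ge0$ be the multiplier of the regulator's budget. The Kuhn–Tucker conditions give
$$\mathbb E_v\big[z\Phi_ve^{-\xi(\lambda_v)}\xi(\{x\})\big]\le\eta_vNF(\{x\}),$$
with equality where $\lambda_v(x)>0$. Convexity of $H_v$ then gives $H_v(\lambda')\ge\eta_v(k-k/2)$, so $\eta_v\le CK/k$ by (A.3). On the support of $\mu_v$ we have $z\Phi_ve^{-\xi(\lambda_v)}\ge U_v\ge K/C$. This proves assertion (iii) and the lower bound in (ii).

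For the tail bound, let $t\ge1$ and $E=\{Y_v(f_2)-NF(f_2)>tK\}$. Rational pricing gives $p_v\mathbb E_v[|v-P|\mathbf 1_E]\le\mathbb P_{1-v}(E)$. Applying Chebyshev's inequality to both tails of $\Pi_v(f_2)$, we get
$$\mathbb E_v\big[\Phi_v;\ \xi(f_2)>2tK\big]\le C/t^2.$$
By assertion (iii), $\mathbb P_v\{\xi(f_0+f_1)>2tK\}\le C/t$. Also $\Phi_v\ge U_v/z\ge1/(Ct)$ when $z\le8tK$. Together these give $\mathbb P_v\{4tK<z\le8tK\}\le C/t$. Summing over $t,2t,4t,\dots$ completes assertion (ii). ∎

**Proof of Corollary 3.1.** Since $\mathbb E[X|X>x]=O(x)$, Assumption 3.1 holds uniformly in $N$. Also $q(n)\asymp\min\{N,(N/n)^{1/\theta}\}$ on $(0,N)$. The first term of (3.1) is therefore of order $k^{-1}N^{1/\theta}\min\{n_1,N\}^{1-1/\theta}$.

The second term vanishes unless $k<m$ and $k^2<N$. In that case its square is of order $N^{2/\theta}\int_{k^2}^{\min\{m^2,N\}}n^{-2/\theta}dn$. Comparing exponents gives $K=N^{\gamma+o(1)}$, and Theorem 3.1 applies. ∎

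## Appendix B. Proof of Theorem 4.1: Shape and uniqueness

Existence is proved in Appendix C. The maximum in (4.1) is positive, and $j(g)=\log\langle Q,g\rangle+\log G(\|g\|_\infty)$ is concave where it is defined. We drop the index $v$ when possible. A function $h$ with a positive value maximizes (4.1) if and only if
$$\langle Q/z-\rho h,\ g-h\rangle\le c\,(\|g\|_\infty-\ell)\quad\text{for all }g\in\mathcal H.\tag{B.1}$$
Necessity follows by differentiating along $(1-t)h+tg$, whose supremum is at most $(1-t)\ell+t\|g\|_\infty$. For sufficiency, (B.1) and concavity give
$$j(g)\le j(h)+\rho\langle h,g-h\rangle.\tag{B.2}$$

**Step 1.** We derive (4.2). Let $u/z\ge0$ be a Lagrange multiplier for the constraint $\int g\le M$ in (B.1). It exists because $g=0$ satisfies the constraint strictly, and it vanishes unless $\int h=M$. With $d=(Q-u)/z-\rho h$, the function $h$ maximizes $\langle d,g\rangle-c\|g\|_\infty$ over all bounded integrable $g\ge0$.

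Comparison with functions $g\le\ell$ shows that $h=\ell$ on $\{d>0\}$ and $h=0$ on $\{d<0\}$. This means $h=\varphi(Q)$, with $w=u+\rho z\ell$. By homogeneity $\langle d,h\rangle=c\ell$, which is (5.1). Since $\langle d,h\rangle=\ell\int(Q-w)^+/z$, we get the last part of (4.2). If $u=0$, then $\int h\le M$ forces $\int Q<\infty$.

**Step 2.** We show that $\rho_0+\rho_1=1$ and that each $\sigma\rho_v(\sigma)$ is strictly increasing.

Let $\zeta=\log(p_1/p_0)$. Give $y$ the density proportional to $e^{-y^2/2}/\cosh\frac{\zeta+\sigma y}2$, and put $\Theta=\tanh\frac{\zeta+\sigma y}2$. The substitutions $y=\pm(W+\sigma/2)$ give $\rho_1=(1+\mathbb E\Theta)/2$ and $\rho_0=(1-\mathbb E\Theta)/2$. Integration by parts gives
$$\mathbb Ey=-\tfrac\sigma2\,\mathbb E\Theta,\qquad 1=\operatorname{Var}y+\tfrac\sigma2\operatorname{Cov}(y,\Theta).$$
Thus $\sigma\rho_1=\sigma/2-\mathbb Ey$ and $\sigma\rho_0=\sigma/2+\mathbb Ey$. Also $\operatorname{Var}y\le1$, because $\Theta$ increases with $y$. Finally,
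$$-2\frac{d}{d\sigma}\mathbb Ey=\operatorname{Cov}(y,y\Theta)=\mathbb E[(y-\mathbb Ey)^2\Theta]-(1-\operatorname{Var}y)\,\mathbb E\Theta.$$
This lies in $(-1,1)$ because $|\Theta|<1$, and the claim follows.

**Step 3.** Take two limiting equilibria, one marked with primes. Adding the two inequalities (B.2) and using the Cauchy–Schwarz inequality gives
$$(\rho_v\|h_v\|-\rho_v'\|h_v'\|)(\|h_v\|-\|h_v'\|)\le0 .$$
Suppose $\rho_1<\rho_1'$, so that $\rho_0>\rho_0'$. Then $\rho_1\|h_1\|\le\rho_1'\|h_1'\|$ and $0<\|h_0\|\le\|h_0'\|$. Hence $\rho_1\sigma<\rho_1'\sigma'$, and Step 2 gives $\sigma<\sigma'$. Exchanging both the sides and the equilibria gives $\sigma'<\sigma$, a contradiction.

By symmetry, $\rho_v=\rho_v'$. Strict concavity of $j-\rho_v\|\cdot\|^2/2$ then gives $h_v=h_v'$. ∎

## Appendix C. Proof of Theorem 4.1: Existence and convergence

By Appendix B, it suffices to show that every subsequence has a further subsequence along which assertions (ii)–(iv) hold for some limiting equilibrium. We pass to subsequences freely. We work on side $v$ and drop the index when possible.

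**Preliminaries.** Give each order of size $x$ an independent uniform rank in $\{s:\omega_NQ_N(s)=x\}$. Then $\Pi$ is a Poisson process of rate $k^2$ on $I_N=(0,N/k^2)$. Any collection of at most $m$ ranks in $I_N$ is a feasible action.

Put $a_N=k\lambda_v(\omega_NQ_N)$ on $I_N$ and $a_N=0$ elsewhere, so that $\int a_N\le1$. In this appendix,
$$z=\xi(Q_N)/k,\qquad \ell=\xi(a_N)/k,\qquad U=U_v/(k\omega_N),$$
and $h_N$ is the density of the measure $\mathbb E_v[\xi]/k$.

The ratio $K/(k\omega_N)$ has a positive finite limit, and $N/k\to\infty$ since $Q\ne0$. So Theorem 3.1 gives $h_N\le C$ and $\delta\ge1/C$, and we may assume $U\to\bar U\in(0,\infty)$. The variable $z$ is uniformly integrable, because
$$\mathbb E\big(z-\tfrac mkQ_N(\varepsilon)\big)^+\le C\int_0^\varepsilon Q_N.$$
The variable $\ell$ is bounded, because $G(\ell)>0$ and $\chi>1$.

Regard $A_0,A_1$ from (A.4) as independent random variables, evaluated at $\Pi_0,\Pi_1$. Write $A=A_v$ and $\psi(y)=\mathbb E[A_{1-v}/(y+A_{1-v})]$, with $0/0=0$. The function $\Phi(\xi)=\mathbb E\,\psi(A(\Pi+\xi))$ equals $\Phi_v$ on the support of $\mu_v$ and is no larger elsewhere. Therefore
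$$zG(\ell)\Phi(\xi)\le U\ \text{ for all feasible }\xi,\ \text{ with equality }\mu_v\text{-a.s.}\tag{C.1}$$
If a random action $\xi'$ gives the tape the density $A'/p_v$, then $p_v\mathbb E\Phi(\xi')=\mathbb E[A'\psi(A)]$.

We have $\delta=\mathbb E[A_0A_1/(A_0+A_1)]\le\frac12\mathbb E\sqrt{A_{1-v}}$ and $\mathbb EA_{1-v}\le1$. So $A_{1-v}\in[1/C,C]$ with probability at least $1/C$, and
$$(y'-y)(\psi(y)-\psi(y'))\ge\frac{(y-y')^2}{C(1+y)(1+y')},\qquad y,y'\ge0.\tag{C.2}$$

**Step 1.** We show that the price nearly depends on finitely many counts.

A *level-$j$ cell* is the set of $s\in I_N$ for which $(s,Q_N(s),a_N(s))$ lies in a given half-open dyadic cube of side $2^{-j}$ in $[0,2^j)^3$. We may assume that the Lebesgue measures of all cells converge, and we keep only the cells with a positive limit. Call a quantity *negligible* if it tends to zero in probability when first $N\to\infty$ and then $j\to\infty$.

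Obtain $\xi^j$ from $\xi$ by deleting the orders outside the level-$j$ cells and redrawing each other order uniformly in its cell. The resulting tape has density $A^j/p_v$, where $A^j$ is the conditional expectation of $A$ given the cell counts of $\Pi$.

Let $y^j$ be the vector of cell counts of $\xi$, divided by $k$. Rounding $Q_N$ down and $a_N$ up to the faces of the cubes gives linear functions $z^j,\ell^j$, independent of $N$. Any placement of orders in the cells with scaled counts $y$ has volume at least $z^j(y)$ and hazard at most $\ell^j(y)$.

Clearly $\ell^j(y^j)\le\ell+2^{-j}m/k$. The part $E$ of $I_N\cap(0,2^j)$ outside the cells has measure at most $C2^{-j}+o(1)$, and
$$\mathbb E|z-z^j(y^j)|\le\tfrac mk\big(2^{-j}+Q_N(2^j)\big)+C\int_EQ_N .$$
So $z-z^j(y^j)$ is negligible.

Now $z$ is tight, $z\ge U$, and $G(\ell)\ge U/z$. Comparing $\xi^j$ with $\xi$ in (C.1) shows that $(\Phi(\xi^j)-\Phi(\xi))^+$ is negligible. Since $\mathbb E[(A^j-A)\psi(A^j)]=0$,
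$$\mathbb E\big[(A^j-A)(\psi(A)-\psi(A^j))\big]=p_v\,\mathbb E[\Phi(\xi^j)-\Phi(\xi)].$$
By (C.2), $A-A^j$ is negligible.

**Step 2.** We establish a log-concavity property. For $r>0$, let $\alpha(r,\xi)=\mathbb E\,e^{-rA(\Pi+\xi)}$. Place orders uniformly in the level-$j$ cells, with scaled counts tending to $y$. We claim that the mean of $\alpha(r,\cdot)$ has a limit $\alpha^j(r,y)$, which is jointly log-concave in $(\log r,y)$.

Fix a finer level $j'$. The density (A.5) tends to $e^{\eta w-\eta^2/2}$ when $\Lambda\to\infty$, $n/\sqrt\Lambda\to\eta$ and $(i-\Lambda)/\sqrt\Lambda\to w$. We may assume that the bounded vector $y^{j'}$ converges in law. Then $A^{j'}$, as a function of the standardized cell counts $w$, converges locally uniformly to a positive mixture $\bar A(w)$ of exponentials of affine functions.

Likewise, the density of our deviation converges in law, jointly with these counts, to $e^{\eta(y)\cdot W-|\eta(y)|^2/2}$. Here $W$ is a standard Gaussian vector and $\eta$ is linear. The subcells discarded at level $j'$ do not contribute, since their measure vanishes. The limit has mean one, so these densities are uniformly integrable.

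With $A^{j'}$ in place of $A$, the limit in question is therefore $\mathbb E\exp(-r\bar A(W+\eta(y)))$. The function $e^\tau\bar A(w+\eta(y))$ is convex in $(\tau,y,w)$, and marginals of log-concave functions are log-concave (Prékopa (1973)). So this limit is log-concave in $(\log r,y)$. By Step 1 and uniform integrability, the error from replacing $A$ vanishes as $j'\to\infty$. The claim follows.

We also need that redrawing does not lower $\alpha$:
$$p_v\,\mathbb E\big(\alpha(r,\xi)-\mathbb E[\alpha(r,\xi^j)|\xi]\big)^+\le\mathbb E\min\{1/r,|A-A^j|\}.\tag{C.3}$$
To see this, let $E$ be an event determined by $\xi$. Let $A_E\le A$ and $A_E^j\le A^j$ be the parts of the two densities contributed by $E$. The second is the conditional expectation of the first given the counts. Hence
$$p_v\mathbb E[\alpha(r,\xi)-\alpha(r,\xi^j);E]=\mathbb E\big[(A_E-A_E^j)(e^{-rA}-e^{-rA^j})\big].$$
The integrand is at most $\min\{A,A^j\}\,|e^{-rA}-e^{-rA^j}|$, which is at most $\min\{1/r,|A-A^j|\}$. This gives (C.3).

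**Step 3.** We show that $z$ and $\ell$ converge in probability to constants. This step treats both sides together.

*Step 3.1.* The function $\alpha(\cdot,\xi)$ is the Laplace transform of a probability on the compact space $[0,\infty]$. So we may assume that $(z,\ell,\alpha(\cdot,\xi),(y^j)_j)$ converges in law on each side. Denote the limits by $X_v=(\bar z_v,\bar\ell_v,\alpha_v,(y_v^j)_j)$, taken independent, and put $b_v=p_v\mathbb E\alpha_v$.

Before the limit, the counterpart of $b_v$ is $b_v^N(r)=\mathbb E[A_ve^{-rA_v}]\le1/r$. We have
$$\Phi(\xi)=\int_0^\infty\alpha(r,\xi)b^N_{1-v}(r)\,dr,\qquad\int_0^\infty rb_0^Nb_1^N\,dr=\mathbb E\frac{A_0A_1}{(A_0+A_1)^2}\le\frac14 .$$
The part of the first integral beyond $r_0$ has mean at most $1/(p_vr_0)$. So the equality in (C.1) passes to the limit. With $R_v=\bar z_vG(\bar\ell_v)$, and using Fatou's lemma for the second statement,
$$R_v\int_0^\infty\alpha_vb_{1-v}\,dr=\bar U_v\ \text{ a.s.},\qquad\int_0^\infty rb_0b_1\,dr\le\frac14 .\tag{C.4}$$
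In particular $\alpha_v>0$, and $f_v(\tau)=\log\alpha_v(e^\tau)$ is smooth.

For every $y\ge0$ with coordinate sum at most $M$, (C.1) and Fatou's lemma give
$$z^j(y)\,G(\ell^j(y))\int_0^\infty\alpha^j(r,y)b_{1-v}(r)\,dr\le\bar U_v.\tag{C.5}$$
By Step 1 and (C.3), along a subsequence of levels we have almost surely
$$z^j(y_v^j)\to\bar z_v,\qquad\limsup_j\ell^j(y_v^j)\le\bar\ell_v,\qquad\liminf_j\alpha^j(r,y_v^j)\ge\alpha_v(r).$$
The last statement holds first for rational $r$, and then for all $r$ by monotonicity and the continuity of $\alpha_v$.

*Step 3.2.* Let $Z=\int_0^\infty\alpha_0\alpha_1\,dr$. Since $\alpha_0\alpha_1\le1$, we have $Z^2\le2\int r\alpha_0\alpha_1\,dr$, so $\mathbb EZ^2<\infty$.

Let $\mathbb P^*$ be the law of $(X_0,X_1,r)$ proportional to $\alpha_0(r)\alpha_1(r)\,dr\,d\mathbb P$, and write $\tau=\log r$. Its marginal for $X=(X_0,X_1)$ is equivalent to $\mathbb P$. Given $X_v$, the variable $r$ has density proportional to $\alpha_vb_{1-v}$. By (C.4), the variables $r$, $\log Z$ and $\log R_v$ are $\mathbb P^*$-integrable. For the last, note that $R_v\ge\bar U_v$ and that the density of $X_v$ is proportional to $1/R_v$.

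Let $\hat X$ be an independent copy of $X$ under $\mathbb P^*$, and mark its functions with hats. For $0<t<1$, apply (C.5) to $(1-t)y_v^j+t\hat y_v^j$. Step 2 and Fatou's lemma give
$$R_{v,t}\int_0^\infty e^{f_{v,t}(\log r)}b_{1-v}(r)\,dr\le\bar U_v.$$
Here $R_{v,t}$ is $zG(\ell)$ evaluated at $(1-t)(\bar z_v,\bar\ell_v)+t(\hat z_v,\hat\ell_v)$, and
$$f_{v,t}(\tau)=\sup_{\vartheta\in\mathbb R}\big\{(1-t)f_v(\tau-t\vartheta)+t\hat f_v(\tau+(1-t)\vartheta)\big\}.$$
Divide by (C.4) and apply Jensen's inequality:
$$\log R_{v,t}-\log R_v+\mathbb E^*[f_{v,t}(\tau)-f_v(\tau)\,|\,X_v,\hat X]\le0.$$
Taking $\vartheta=0$ shows that $(f_{v,t}-f_v)/t\ge\hat f_v\ge-\hat C(1+r)$, where $\hat C$ depends only on $\hat X$. So we may divide by $t$ and use Fatou's lemma as $t\searrow0$:
$$D_v+\mathbb E^*[\dot f_v(\tau)\,|\,X_v,\hat X]\le0,\tag{C.6}$$
where $D_v=\partial_t\log R_{v,t}|_{t=0}$ and
$$\dot f_v(\tau)=\sup_\vartheta\{\hat f_v(\tau+\vartheta)-f_v(\tau)-\vartheta f_v'(\tau)\}\ge-\hat C(1+r).$$

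*Step 3.3.* We claim that
$$\mathbb E^*[\dot f_0+\dot f_1\,|\,X,\hat X]\ge\log\hat Z-\log Z.\tag{C.7}$$
Put $\Gamma(\tau)=\tau+f_0(\tau)+f_1(\tau)$, so that $e^\Gamma/Z$ is the conditional density of $\tau$. Let $\hat Z_n=\int_{-n}^ne^{\hat\Gamma}$. Let $\tau\mapsto\tau+\vartheta(\tau)$ be the increasing map of $\mathbb R$ onto $(-n,n)$ that carries $e^\Gamma/Z$ to $e^{\hat\Gamma}/\hat Z_n$. Then
$$\hat\Gamma(\tau+\vartheta)-\Gamma(\tau)=\log(\hat Z_n/Z)-\log(1+\vartheta').$$
Since $\log(1+\vartheta')\le\vartheta'$,
$$\dot f_0+\dot f_1\ge\hat\Gamma(\tau+\vartheta)-\Gamma-\vartheta\Gamma'\ge\log(\hat Z_n/Z)-e^{-\Gamma}(\vartheta e^\Gamma)'.$$
We have $|\vartheta|\le|\tau|+n$. Also $e^\Gamma=r\alpha_0\alpha_1=O(e^{-|\tau|})$, because $\alpha_0\alpha_1\le1$ is nonincreasing and $\int r\alpha_0\alpha_1\,dr<\infty$. So $\vartheta e^\Gamma$ vanishes at $\pm\infty$. Integrating against $e^\Gamma/Z$ and letting $n\to\infty$ proves (C.7).

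Combine (C.6) and (C.7), conditioning first on $\hat X$. Since $X$ and $\hat X$ have the same law, $\mathbb E^*[D_0+D_1]\le0$.

On the other hand, $\log z+\log G(\ell)$ is strictly concave because $\chi>1$. So $D_v\ge\log\hat R_v-\log R_v$, with equality only if $(\bar z_v,\bar\ell_v)=(\hat z_v,\hat\ell_v)$. The right side has mean zero, so equality holds almost surely. Thus $\bar z_v$ and $\bar\ell_v$ are constants.

**Step 4.** We show that the tape is asymptotically Poisson.

For $g\ge0$, restricted to $I_N$, let $L_g$ be the density of a Poisson process of rate $k^2+kg$ relative to $\Pi$. Put $\mathcal W(g)=(\Pi(g)-k^2\int g)/k$. The formula $L_g=\exp\big(\Pi(\log(1+g/k))-k\int g\big)$ gives the following facts, for functions bounded in $L^1\cap L^\infty$.

- $\log L_g=\mathcal W(g)-\|g\|^2/2+o_{\mathbb P}(1)$, and $\mathcal W(g)$ is asymptotically centered normal with variance $\|g\|^2$.
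- Adding a collection $\xi$ of $O(k)$ orders to the tape raises $\log L_g$ by $\xi(g)/k+o(1)$.
- $\mathbb EL_g^2=e^{\|g\|^2}$. Also $\mathbb E\sqrt{L_gL_{g'}}\ge e^{-\|g-g'\|^2/8}$, and hence $\mathbb E|L_g-L_{g'}|\le\|g-g'\|$.

Let $g_N\ge0$ be uniformly bounded, with $\int g_N\le M+o(1)$. Let the insider submit a Poisson process of rate $(1-\varepsilon_N)kg_N\mathbf 1_{\{a_N\le\sqrt k\}}$, where $\varepsilon_N\to0$ slowly. The omitted set has measure at most $k^{-1/2}$. With probability tending to one, this action is feasible, its volume is $\langle Q_N,g_N\rangle+o(1)$, and its hazard is at most $\langle a_N,g_N\rangle+o(1)$. This follows from Chebyshev's inequality, after truncating $Q_N$ in the case of the volume. So (C.1) gives
$$\langle Q_N,g_N\rangle\,G(\langle a_N,g_N\rangle)\,\mathbb E[L_{g_N}\psi(A)]\le\bar U+o(1).\tag{C.8}$$

Fix $T>1$. Consider weights $\varpi\in[0,T]$ with $\mathbb E\varpi=1$ that are functions of the sizes in $\xi$. The densities of the measures $\mathbb E[\varpi\xi]/k$ form a finite-dimensional compact convex set. Let $h^\circ$ be its element of least $L^2$ norm. Then $h^\circ\le Th_N$ and $\|h^\circ\|\le\|h_N\|$.

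Minimality gives $\mathbb E[\varpi\,\xi(h^\circ)]/k\ge\|h^\circ\|^2$ for every weight. Taking $\varpi=1$, or a normalized indicator, we obtain
$$\langle h_N,h^\circ\rangle\ge\|h^\circ\|^2,\qquad\mathbb P\{\xi(h^\circ)/k<\|h^\circ\|^2\}<1/T.\tag{C.9}$$

Put $A^\circ=p_vL_{h^\circ}$. By Step 3 and uniform integrability, $\langle Q_N,h^\circ\rangle\to\bar z$, $\langle a_N,h^\circ\rangle\to\bar\ell$, and $\mathbb E\Phi(\xi)\to\bar U/(\bar zG(\bar\ell))$. So (C.8) gives
$$\mathbb E[(A^\circ-A)\psi(A)]\le o(1).$$
By (C.9), outside an event of probability $1/T$, the action $\xi$ raises $\log A^\circ$ by at least $\|h^\circ\|^2-o(1)$. A Poisson process of rate $kh^\circ$ raises it by $\|h^\circ\|^2+o_{\mathbb P}(1)$. Since $\psi(e^y)$ is nonincreasing and 1-Lipschitz,
$$\mathbb E[(A-A^\circ)\psi(A^\circ)]\le1/T+o(1).$$
Add the two inequalities and apply (C.2). The variables $A$ and $A^\circ$ have equal means, and $A^\circ$ is bounded in $L^2$ uniformly in $T$. Hence $\limsup_N\mathbb E|A-A^\circ|\to0$ as $T\to\infty$.

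Under the densities $A/p_v$ and $A^\circ/p_v$, the statistic $\mathcal W(h_N)$ has means $\|h_N\|^2$ and $\langle h_N,h^\circ\rangle$. For large $N$ its second moments are bounded by a constant independent of $T$. So the difference of the means vanishes in the same iterated limit. By (C.9), this difference is at least $\|h_N-h^\circ\|^2$. We conclude that
$$\mathbb E|A-p_vL_{h_N}|\to0.\tag{C.10}$$

**Step 5.** We identify the limit. Assume that $h_N\to h\in\mathcal H$ weakly in $L^2$ and that $\|h_N\|\to\sigma_v$, and put $\sigma^2=\sigma_0^2+\sigma_1^2$. Since $h_N$ is bounded in $L^1\cap L^\infty$ and $Q(\infty)=0$, we have $\langle Q,h\rangle=\bar z$.

By (C.10) on both sides,
$$\mathbb E[L_{g_N}\psi(A)]=\Psi_v(\langle h_N,g_N\rangle-\sigma_v^2)+o(1),\qquad\bar U=\bar zG(\bar\ell)\Psi_v(0).$$
Apply (C.8) to $(1-t)h_N+tg_N$, let $N\to\infty$, and then let $t\searrow0$. With $\rho=\rho_v(\sigma)$ and $c=\chi e^{-\bar\ell}/G(\bar\ell)$, we get
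$$\limsup_N\ \langle Q_N/\bar z-\rho h_N-ca_N,\ g_N-h_N\rangle\le0\tag{C.11}$$
for all uniformly bounded $g_N\in\mathcal H$.

Now consider the regulator. Take a bounded $a'\ge0$ with $\int a'\le1$, and average it over the ranks of each size. This gives a feasible hazard rate, under which the insider's hazard $\ell'$ is bounded and has mean $\langle a',h_N\rangle$. Moving a fraction $t$ of the budget to it cannot lower $H_v$, so
$$\mathbb E\big[z\Phi e^{-\ell}\big(e^{-t(\ell'-\ell)}-1\big)\big]\ge0.$$
The factor $z\Phi e^{-\ell}$ tends in $L^1$ to a positive constant. Letting $N\to\infty$ and then $t\searrow0$ gives $\langle a',h\rangle\le\bar\ell$. Hence $\|h\|_\infty\le\bar\ell$.

Taking $g_N=h$ in (C.11) gives
$$\rho(\sigma_v^2-\|h\|^2)+c\big(\bar\ell-\liminf_N\langle a_N,h\rangle\big)\le0.$$
Both terms are nonnegative. Thus $h_N\to h$ strongly in $L^2$, and $\langle a_N,h\rangle\to\bar\ell=\|h\|_\infty$. Since $\langle a_N,g\rangle\le\|g\|_\infty$, (C.11) now yields (B.1). So the limits on the two sides form a limiting equilibrium. This completes assertion (i) and proves the first three limits in (ii).

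**Step 6.** We prove the remaining statements.

For $f$ as in assertion (ii), the functions $e_N=f(Q_N)$ have uniformly bounded supports and tend to $f(Q)$ in $L^2$. By (C.10), the sum of the independent variables $\mathcal W(e_N)$ and $\xi(e_N)/k$ is asymptotically normal, with mean $\langle f(Q),h\rangle$ and variance $\|f(Q)\|^2$. The first summand alone is asymptotically centered normal with this variance. Dividing characteristic functions completes assertion (ii).

The functions $\varphi(Q_N)$ also have uniformly bounded supports, since either $u>0$ or $N/k^2$ is bounded. So they tend to $h$ in $L^2$, and may replace $h_N$ in (C.10). Thus $\log A_v=\log p_v+T_v+o_{\mathbb P}(1)$ on the tape without an insider. The actual tape has the uniformly integrable density $A_0+A_1$, so the same holds for it. Now (A.4) gives assertion (iii).

For assertion (iv), put $a^*=(Q-w)^+/(c\bar z)$. Then $\int a^*=1$, and $Q/\bar z-\rho h=u/\bar z+ca^*$ on $\{Q>u\}$. Choose $\varepsilon>0$ and a set $E$ of finite positive measure on which $\varepsilon\le h\le\bar\ell-\varepsilon$. Since $\langle a_N,h\rangle\to\|h\|_\infty$, we have $\int_Ea_N\to0$.

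The sets $B_N=\{a^*>a_N\}$ lie in the bounded set $\{Q>w\}$. For a small fixed $t>0$, the function
$$g_N=h+t\big(\mathbf 1_{B_N}-\tfrac{|B_N|}{|E|}\mathbf 1_E\big)$$
belongs to $\mathcal H$. Then (C.11) gives $\int(a^*-a_N)^+\to0$. Since $\int a_N\le\int a^*$, we have $a_N\to a^*$ in $L^1$. Finally, $(Q_N-w)^+\to(Q-w)^+$ in $L^1$, which gives assertion (iv). ∎

## References

Back, K. and Baruch, S. (2007). Working orders in limit order markets and floor exchanges. *J. Finance* 62.

Barclay, M. J. and Warner, J. B. (1993). Stealth trading and volatility: Which trades move prices? *J. Financ. Econ.* 34.

Blocki, J., Christin, N., Datta, A., Procaccia, A. D., and Sinha, A. (2013). Audit games. arXiv:1303.0356.

Carré, S., Collin-Dufresne, P., and Gabriel, F. (2022). Insider trading with penalties. *J. Econ. Theory* 203.

Çetin, U., Lin, M., and Livieri, G. (2026). When large trades are not (automatically) news: Liquidity tail risk and price discovery. arXiv:2607.01198.

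Chakravarty, S. (2001). Stealth-trading: Which traders' trades move stock prices? *J. Financ. Econ.* 61.

DeMarzo, P. M., Fishman, M. J., and Hagerty, K. M. (1998). The optimal enforcement of insider trading regulations. *J. Polit. Econ.* 106.

Easley, D. and O'Hara, M. (1987). Price, trade size, and information in securities markets. *J. Financ. Econ.* 19.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3.

Holmstedt, T. (1970). Interpolation of quasi-normed spaces. *Math. Scand.* 26.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1.

Kacperczyk, M. and Pagnotta, E. S. (2024). Legal risk and insider trading. *J. Finance* 79.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* 53.

Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. *Jpn. J. Math.* 2.

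Ma, J., Xia, W., and Zhang, J. (2025). Wealth or stealth? The camouflage effect in insider trading. arXiv:2512.06309.

Neyman, A. (1997). Correlated equilibrium and potential games. *Int. J. Game Theory* 26.

Ozsoylev, H. N. and Takayama, S. (2010). Price, trade size, and information revelation in multi-period securities markets. *J. Financ. Markets* 13.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Qiao, B. and Xia, W. (2026). Insider and stealth trading with dynamic legal risk. arXiv:2605.27684.

Soltani, R., Goeckel, D., Towsley, D., and Houmansadr, A. (2020). Fundamental limits of covert packet insertion. *IEEE Trans. Commun.* 68; arXiv:1903.11640.
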